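# First-Best Delegation of Data Collection with a Test Set of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal pays an agent to collect data and train a classifier. She cannot observe his effort, and she knows neither the optimal error nor the learning curve. We determine how many test points she needs for delegation to match, up to a constant factor, the minimax regret of collecting the data herself. For every class of VC dimension $d$, we show that $4d$ test points suffice, whatever the target accuracy. The guarantee holds against agents who have arbitrary private beliefs and sample adaptively. For some classes $\Omega(d)$ test points are necessary, and with far fewer no contract improves on a linear one by more than a constant factor. For convex Lipschitz losses, two test points suffice in any dimension. On a single task our contracts use fines, which is unavoidable. On a large enough bundle of tasks, they achieve the same rates with nonnegative payments.

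## 1 Introduction

A firm that buys a trained model usually has much less data than the seller. It must set a price from a small test set, without knowing how good a model the seller could have produced. Ananthakrishnan, Bates, Jordan and Haghtalab (2023) formulated this as a contract design problem with two obstacles:

- *Hidden action.* The principal does not see how much data the agent collects.
- *Hidden state.* The principal does not know the optimal error, so she cannot tell a diligent agent on a hard task from a negligent agent on an easy one.

They showed that paying in proportion to test accuracy can recover a $1-1/e$ fraction of the first-best utility when the learning curve is an exact power law. They left open how to contract when the curve is unknown and the agent learns about it as he works. In a multi-round model, they also reported a polynomial gap between the regret of linear contracts and first-best regret, with exponents $3/4$ and $2/3$.

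Linear contracts are wasteful for a simple reason. To reward the last $\epsilon$ of accuracy, which is expensive, they pay at the same rate for all the rest, which may be cheap. The natural remedy is to pay for accuracy relative to the optimum. But certifying that a classifier is within $\epsilon$ of the optimum takes $\Omega(\sqrt d/\epsilon^2)$ test points, even with the agent's help (Mutreja and Shafer, 2023).

*Must the principal be able to verify the agent's work in order to buy it at cost? If not, how large a test set does she need?* We show that verification is unnecessary, and that the required test set does not grow with the accuracy at all.

### 1.1 Our results

The principal's *regret* is the excess error of the classifier she receives plus the payment she makes. Let $\alpha$ be the cost of one sample. A principal who collects the data herself has minimax regret $\Theta((\alpha d)^{1/3})$, which we call first-best. The best linear contract has regret $\Theta((\alpha d)^{1/4})$. If the classifier is used $N$ times, then $\alpha$ scales as $1/N$ and these rates become total regrets of order $N^{2/3}$ and $N^{3/4}$.

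**First-best regret from $4d$ test points.** For every class of VC dimension $d$, we construct a contract with $4d$ test points and regret $O((\alpha d)^{1/3})$ (Theorem 1). The agent receives a fixed fee minus a charge computed on the test set. The expected charge is at least the true excess error, even if the agent fabricates his data. If he collects $n$ samples, it is only $O(\sqrt{d/n})$.

**A matching lower bound.** For some classes, every contract with $m\le d/C$ test points has regret $\Omega((\alpha d)^{1/4}\alpha^{Cm/d})$, however large its fines (Theorem 2). Here $C$ is an absolute constant. The worst-case number of test points needed for first-best delegation is therefore $\Theta(d)$.

**Convex losses.** Two test points give the first-best minimax rate for convex Lipschitz learning in any dimension (Theorem 3).

**Nonnegative payments.** On a single task, a test set of fixed size cannot give first-best regret without fines (Proposition 1). When enough tasks are delegated together, fines can be dropped, even if the tasks are arbitrarily correlated (Theorem 4). The threshold remains $\Theta(d)$ test points per task.

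### 1.2 Related work

The closest result is the medium test set theorem of Ananthakrishnan et al. (2023). It makes hidden action insignificant at level $\epsilon$ with $O(\epsilon^{-2}\log(d/\epsilon))$ test points, given the optimal error and the exact learning curve. Saig et al. (2023) derive budget-optimal contracts from known outcome distributions. Hu et al. (2026) procure data from competing sellers and test its quality on the delivered sample. Azar et al. (2026) combine payments with audits of individual records. Our principal faces one agent and cannot authenticate anything he sends.

PAC verification (Goldwasser et al., 2021; Mutreja and Shafer, 2023) asks for a guarantee that holds with high probability against an adversary. Its lower bounds hide a good hypothesis from a small sample, as ours does. We must also match the distribution of the test set exactly, and do so many times in succession.

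Several ingredients of our contracts are known. Payments contingent on a correlated signal can remove information rent (Crémer and McLean, 1988; Riordan and Sappington, 1988). Those results need independence conditions on the agent's possible beliefs, which fail when all beliefs are allowed. Scoring a report against several observations gives access to polynomials in the distribution (Casalaina-Martin et al., 2017). Contracts certified by an inequality in expectation appear in Bates et al. (2022). Bundling is a standard way to reduce the cost of limited liability (Laux, 2001; Saig et al., 2026). Our main new step is to express the optimal VC generalization bound as a polynomial whose degree is independent of the sample size.

## 2 Model

Let $\mathcal H$ be a class of $\{\pm1\}$-valued classifiers with VC dimension $d\ge1$. To avoid measurability questions we take the domain $\mathcal X$ to be countable. The task is a distribution $D$ on $\mathcal Z=\mathcal X\times\{\pm1\}$. We write $L_D(h)$ for the error of $h$, and set
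$$\theta(D)=\inf_{g\in\mathcal H}L_D(g),\qquad \Delta_D(h)=L_D(h)-\theta(D).$$
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Contracts.** A contract with $m$ test points is a set of reports. Each report $r$ specifies a classifier $h_r$, not necessarily in $\mathcal H$, and a payment rule $t_r:\mathcal Z^m\to\mathbb R$. Payments are bounded, but the principal chooses the bound. A negative payment is a *fine*. Every contract includes a null report with zero payment and an arbitrary default classifier, so the agent can walk away at any time before testing.

**The agent.** The agent has a private prior $\pi$ from which $D$ is drawn. He draws samples from $D$ one at a time, stops after a number $\tau$ that may depend on what he has seen, and sends a report. The principal evaluates $t_r$ on $m$ fresh samples from $D$. The prior is unrestricted. It can describe an agent who knows the task already, or one who discovers the optimal error and the learning curve as he samples.

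**Utilities.** The agent maximizes $\mathbb E[t-\alpha\tau]$, and the principal's utility is $1-L_D(h)-t$. This normalizes the principal's weight on money to one. We assume $0<\alpha\le1/d$. The *regret* of a contract is
$$\sup_\pi\ \mathbb E[\Delta_D(h)+t],$$
where the agent best responds to $\pi$. Our upper bounds hold for every best response, and our lower bounds hold even if ties favor the principal. If no best response exists, we use strategies within $\eta$ of optimal and let $\eta\to0$. All the inequalities below survive this limit.

**First-best and linear contracts.** The *first-best regret* is the infimum over learning algorithms of $\sup_D\mathbb E[\Delta_D(h)+\alpha\tau]$. A *linear contract* pays a constant times the test accuracy. The following elementary bounds are proved in Appendix A.1.

**Proposition 1 (Benchmarks).** *For every class of VC dimension $d$:*

1. *The first-best regret is $\Theta((\alpha d)^{1/3})$, and every contract has regret at least $(\alpha d)^{1/3}/8$.*
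2. *Some linear contract has regret $O((\alpha d)^{1/4})$.*
3. *Every contract with one test point has regret at least $(\alpha d)^{1/4}/8$. Every contract with $m$ test points and no fines has regret at least $(\alpha d/m)^{1/4}/8$.*

## 3 Optimality of Warranty Contracts

The principal would like to charge the agent for the excess error of his classifier. She cannot compute that quantity, but an upper bound in expectation is enough.

**Definition 1 (Warranted learner).** A *warranted learner* with sample size $n\ge1$, test size $m$ and rate $\epsilon>0$ maps each $S\in\mathcal Z^n$ to a classifier $h_S$ and a charge $f_S:\mathcal Z^m\to\mathbb R$. The charges are uniformly bounded and satisfy:

- *Soundness:* $\mathbb E_{Z\sim D^m}f_S(Z)\ge\Delta_D(h_S)$ for every $D$ and every $S$.
- *Completeness:* $\mathbb E_{S\sim D^n}\mathbb E_{Z\sim D^m}f_S(Z)\le\epsilon$ for every $D$.

Soundness must hold even when $S$ has nothing to do with $D$.

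**Proposition 2 (From warranties to contracts).** *Given a warranted learner and a fee $R>\epsilon+\alpha n$, let the agent report any $S\in\mathcal Z^n$. Deploy $h_S$ and pay $R-f_S(Z)$. This contract has regret at most $R$.*

*Proof.* By soundness, $\Delta_D(h_S)+\mathbb E[R-f_S(Z)]\le R$ for every $D$ and $S$. It remains to exclude the null report. After any history, the agent can draw $n$ fresh samples and report them. By completeness this earns at least $R-\epsilon-\alpha n>0$. So a best response almost surely does not walk away. ∎

### 3.1 A warranty for every VC class

**Proposition 3.** *For every class of VC dimension $d$ and every $n\ge4d$, there is a warranted learner with test size $4d$ and rate $C\sqrt{d/n}$. It outputs an empirical risk minimizer, and $|f_S|\le(n/d)^{Cd}$.*

*Proof sketch.* For a function $\phi$, write $D\phi$ and $S\phi$ for its true and empirical means. The product $\prod_{k\le m}(\phi(Z_k)-S\phi)$ has expectation $(D\phi-S\phi)^m$. For even $m$, a sum of such products controls the largest deviation among $N$ functions, losing a factor $N^{1/m}$.

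We apply this at each scale of a chaining argument. Scale $\delta$ has about $\delta^{-d}$ functions, whose deviations are about $\sqrt{\delta d/n}$. With $m=4d$ the loss is $\delta^{-1/4}$, so the sum over scales converges.

Chaining sees only differences between classifiers on $S$, and a fabricated $S$ could avoid the region where they differ. We therefore add a charge whenever two classifiers agree on all of $S$ and disagree on every test point. An omitted region of mass $u$ triggers it with probability at least $u^m$. Exchangeability shows that an honest sample triggers it with probability at most $(C\sqrt{d/n})^m$. Appendix A.2 has the full proof. ∎

**Theorem 1 (Main result).** *For every class of VC dimension $d$ and every $\alpha\le1/d$, there is a contract with $4d$ test points and regret at most $C(\alpha d)^{1/3}$. Moreover, for every distribution $D$:*

1. *Every non-null report gives the principal expected utility at least $1-\theta(D)-C(\alpha d)^{1/3}$.*
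2. *An agent who collects and reports the requested sample has positive expected utility.*

*Proof.* Apply Propositions 2 and 3 with $n=\lceil4d^{1/3}\alpha^{-2/3}\rceil$ and $R=2(\epsilon+\alpha n)$. The two additional claims are the two inequalities in the proof of Proposition 2. ∎

The same warranty buys any prescribed accuracy at a constant multiple of its sampling cost. Take $n=O(d/\epsilon^2)$ so that the rate is $\epsilon$, and pay $(\alpha n/\epsilon)(3\epsilon-f_S)$. A best response again never walks away, and its expected payment is nonnegative. Hence $\mathbb E\Delta_D(h_S)\le\mathbb Ef_S\le3\epsilon$. Since $\Delta_D(h_S)\ge0$, the expected payment is at most $3\alpha n$.

### 3.2 The test set cannot be much smaller

**Theorem 2 (Lower bound).** *For all $m\ge1$ and $d\ge Cm$, there is a class of VC dimension at most $d$ with the following property. For every $\alpha\le1/d$, every contract with $m$ test points has regret at least*
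$$c\,(\alpha d)^{1/4}\,\alpha^{Cm/d}.$$

If $m/d$ is below a small constant, the exponent of $\alpha$ is less than $1/3$. Delegation is then polynomially worse than first-best as $\alpha\to0$. If also $m\le d/\log(1/\alpha)$, linear contracts are optimal for this class up to a constant factor.

*Proof sketch.* We construct a sequence of about $K$ types of agent. Each needs about $dK^2$ samples to find a hidden signal that improves accuracy by roughly $1/K$. The next type holds a key that reveals the same improvement for free, and he faces a new hidden signal.

Keys and signals are $m$-wise independent, so their presence does not change the distribution of the test set. Each type can thus collect his predecessor's payment without sampling. To make him work, the principal must add his sampling cost to that payment. The last type is paid about $\alpha dK^3$, and balancing this against $1/K$ gives $(\alpha d)^{1/4}$.

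The class must accommodate all the keys while its VC dimension stays independent of $K$. The factor $\alpha^{Cm/d}$ arises because we make the signals sparse, which lets a class of VC dimension $d$ contain enough of them. Appendix A.3 has the full proof. ∎

## 4 Extensions

**Convex losses.** Definition 1 and Proposition 2 apply to any loss. Let $w$ range over the unit ball of a separable Hilbert space. Let $\ell(w,z)$ be convex in $w$, with subgradients of norm at most one, and let $\Delta_D(w)$ be the excess risk over the ball.

**Theorem 3 (Two test points).** *For every such loss and every $n\ge1$, there is a warranted learner with test size two, rate $2/\sqrt n$, and $|f_S|\le5\sqrt n$. For $\alpha\le1$ it gives a contract with regret $O(\alpha^{1/3})$.*

This is the first-best minimax rate over such losses. The lower bound already holds for $\ell(w,z)=(1-wz)/2$ with $z=\pm1$, which is randomized classification on a one-point domain. The proof turns the accuracy certificates of Nemirovski et al. (2010) into a charge.

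*Proof.* Given $S=(z_1,\dots,z_n)$, run projected stochastic gradient descent from $w_1=0$ with step size $1/\sqrt n$. Let $g_i(z)$ be the subgradient of $\ell(\cdot,z)$ at $w_i$, chosen by a fixed rule. Output $\bar w=\frac1n\sum_iw_i$, and define
$$a(z)=\frac1n\sum_i\langle g_i(z),w_i\rangle,\qquad g(z)=\frac1n\sum_ig_i(z),\qquad v=\frac1n\sum_ig_i(z_i),$$
$$f_S(z,z')=a(z)+\|v\|+\frac1{2\sqrt n}+\frac{\sqrt n}2\,\langle g(z)-v,\ g(z')-v\rangle .$$
Then $|f_S|\le5\sqrt n$. For any $S$ and $D$, convexity gives
$$\Delta_D(\bar w)\le Da+\|Dg\|\le Da+\|v\|+\|Dg-v\|.$$
Soundness follows from $u\le\frac1{2\sqrt n}+\frac{\sqrt n}2u^2$.

Now let $S\sim D^n$. The vectors $Dg_i-g_i(z_i)$ are martingale differences with second moment at most one, so $\mathbb E\|Dg-v\|^2\le1/n$. Since $w_i$ is independent of $z_i$,
$$\mathbb E\big[Da+\|v\|\big]=\frac1n\,\mathbb E\max_{\|u\|\le1}\sum_i\langle g_i(z_i),w_i-u\rangle\le\frac1{\sqrt n}.$$
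The last step is the regret bound $\frac1{2\eta}+\frac{\eta n}2$ for online gradient descent with step size $\eta$ (Zinkevich, 2003). Thus $\mathbb Ef_S\le2/\sqrt n$. Apply Proposition 2 with $n=\lceil\alpha^{-2/3}\rceil$. ∎

**Remark 1 (Least squares).** Suppose that $\Sigma=\mathbb E[xx^\top]$ is known and invertible, and allow unbounded payments. The charge
$$(y-w^\top x)(y'-w^\top x')\,x^\top\Sigma^{-1}x'$$
has expectation exactly equal to the excess squared loss of $w$. Statistics of this kind are used by Kong and Valiant (2018). Every estimator is then warranted at its own rate, on any family of such distributions and for any shape of learning curve.

## 5 Multi-task Delegation

A fine is useful only if it can be collected. When one agent serves many tasks, the principal can deduct charges from the total fee and never ask him to pay.

**The model.** There are $T$ tasks $D_1,\dots,D_T$, with an arbitrary joint prior known to the agent. He samples adaptively from any of them and sends one report naming $T$ classifiers. The principal then draws $m$ test points per task and makes one payment $t$. Her regret per task is $\sup_\pi\frac1T\mathbb E[\sum_a\Delta_{D_a}(h_a)+t]$.

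**Theorem 4 (No fines).** *Take a warranted learner with parameters $(n,m,\epsilon)$, and put $\rho=\epsilon+\alpha n$. Let $F\ge\rho$ bound its charges in absolute value. If $T\ge68m(F/\rho)^5$, the contract*
$$t=\max\Big\{0,\ \sum_{a=1}^T\big(2\rho-f_{S_a}(Z_a)\big)\Big\}$$
*has regret at most $3\rho$ per task.*

Truncating the payment could tempt the agent to gamble on a guess that fails on all tasks together. We show that he prefers to check such a guess, because checking is cheap relative to the size of the bundle.

*Proof.* At any point the agent can restart by drawing $n$ fresh samples from every task. This earns at least $\rho$ per task, so a best response does not walk away.

Fix a best response. Condition on the distributions and the reports, and let $X$ be the expected average charge. Soundness bounds the average excess error by $X$. Put $\eta=\rho^2/(4F)$. The average charge has conditional standard deviation at most $F/\sqrt T\le\eta$. So the conditional expected payment per task is at most $(2\rho-X)_+ +\eta$.

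Consider the following deviation. Before submitting, the agent evaluates the charge $s=\lceil16(F/\rho)^4\rceil$ times, each time on a uniformly random task with $m$ fresh samples. The mean $\widehat X$ of these evaluations satisfies $\mathbb E|\widehat X-X|\le F/\sqrt s\le\eta$. The cost per task is $\alpha ms/T\le\eta$, since $\alpha\le\rho$. He restarts if $\widehat X>\rho$ and otherwise submits his original report.

Let $G=\rho-(2\rho-X)_+=\min\{X,2\rho\}-\rho$. The deviation gains at least $\mathbb E[G\,\mathbf 1\{\widehat X>\rho\}]-2\eta$ per task. Checking the cases $X\le\rho$ and $X>\rho$ gives
$$G\,\mathbf 1\{\widehat X>\rho\}\ge G_+-|\widehat X-X|.$$
The deviation cannot be profitable, so $\mathbb EG_+\le3\eta$. Hence $\Pr[X>2\rho]\le3\eta/\rho$. The regret per task is at most
$$\mathbb E\big[X+(2\rho-X)_+\big]+\eta\le2\rho+F\cdot\frac{3\eta}\rho+\eta\le3\rho.\qquad∎$$

With Proposition 3, this gives first-best regret from $4d$ test points per task and no fines, once $T\ge(2/(\alpha d))^{Cd}$. For convex losses, two test points per task and $T\ge C\alpha^{-10/3}$ suffice. Bundling does not reduce the order of the required test size, since Appendix A.3 proves Theorem 2 for every $T$.

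## 6 Conclusions

In the worst case over classes of VC dimension $d$, first-best delegation takes $\Theta(d)$ test points. At high accuracy this is far too few to learn a classifier or to verify one. The principal needs no knowledge of the optimal error, the learning curve, or the agent's beliefs.

These guarantees are minimax, hold up to constant factors, and assume a risk-neutral agent. Our contract for general VC classes is not computationally efficient, and its fines, or the bundles that replace them, are exponential in $d$. The contract for convex losses has neither drawback. It remains open which other classes admit such contracts, and how the required test size changes under noise conditions that permit faster learning.

## References

- N. Ananthakrishnan, S. Bates, M. I. Jordan, N. Haghtalab. Delegating data collection in decentralized machine learning. arXiv:2309.01837, 2023.
- P. D. Azar, S. Goldwasser, A. Moitra, J. C. Perdomo. Trust and verification in the new data economy. arXiv:2612.00331, 2026.
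- S. Bates, M. I. Jordan, M. Sklar, J. A. Soloff. Principal-agent hypothesis testing. arXiv:2205.06812, 2022.
- S. Casalaina-Martin, R. Frongillo, T. Morgan, B. Waggoner. Multi-observation elicitation. *COLT*, 2017.
- J. Crémer, R. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 1988.
- S. Goldwasser, G. N. Rothblum, J. Shafer, A. Yehudayoff. Interactive proofs for verifying machine learning. *ITCS*, 2021.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- Y. Hu, M. J. Wainwright, S. Bates. Buying data of unknown quality: statistical information procurement auctions. arXiv:2604.08821, 2026.
- W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- C. Laux. Limited-liability and incentive contracting with multiple projects. *RAND J. Economics*, 2001.
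- Y. Li, P. M. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 2001.
- S. Mutreja, J. Shafer. PAC verification of statistical algorithms. *COLT*, 2023.
- A. Nemirovski, S. Onn, U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
- M. Riordan, D. Sappington. Optimal contracts with public ex post information. *J. Economic Theory*, 1988.
- E. Saig, I. Talgam-Cohen, N. Rosenfeld. Delegated classification. *NeurIPS*, 2023.
- E. Saig, I. Talgam-Cohen, Y. Tolkowsky. Multitask contracts: realizing the value of bundling. arXiv:2612.06008, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Omitted proofs

Logarithms are natural unless a base is shown. We use the chain rule for stopped sequences. If each observation has conditional KL divergence at most $\kappa$ between laws $P$ and $P_0$, then the stopped histories have divergence at most $\kappa\,\mathbb E_P\tau$. A history includes the agent's internal randomness.

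### A.1 Proof of Proposition 1

Fix $d$ shattered points and $0<\gamma\le1/2$. Under the prior $\pi_\gamma$, the marginal is uniform on these points, and point $i$ has mean label $\gamma\sigma_i$ for independent uniform signs $\sigma_i$. Then $\Delta_D(h)$ is $\gamma$ times the fraction of signs that $h$ gets wrong.

If $\mathbb E\Delta_D(h)\le\gamma/4$, Fano's inequality applied to each sign gives $I(\sigma;h)\ge d(\log2-H(1/4))\ge d/8$, where $H$ is binary entropy. Comparing with unbiased labels gives $I(\sigma;h)\le\gamma^2\mathbb E\tau$. Thus
$$\mathbb E\Delta_D(h)\le\gamma/4\quad\Longrightarrow\quad\mathbb E\tau\ge d/(8\gamma^2).\tag{1}$$

**Part 1.** Empirical risk minimization has expected excess error $O(\sqrt{d/n})$, which gives the upper bound. Taking $\gamma=(\alpha d)^{1/3}/2$ in (1) gives $\mathbb E[\Delta_D(h)+\alpha\tau]\ge(\alpha d)^{1/3}/8$. This bound applies to contracts too, because a best response satisfies $\mathbb Et\ge\alpha\mathbb E\tau$.

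**Part 2.** Pay $\lambda=(\alpha d)^{1/4}$ times the test accuracy. Compare a best response with empirical risk minimization on $n=\lceil d/\lambda^2\rceil$ samples. This gives $\lambda\,\mathbb E\Delta_D(h)\le C\lambda\sqrt{d/n}+\alpha n=O(\lambda^2)$. The payment is at most $\lambda$.

**Part 3.** Let the regret be $R$. We may assume $R\le1/8$, and we set $\gamma=4R$. Under $\pi_\gamma$, both $\mathbb E\Delta_D(h)$ and $\mathbb Et$ lie in $[0,R]$, so (1) applies.

At no cost, the agent can draw an imaginary distribution from $\pi_\gamma$ and simulate his best response on it. Let $t'$ be the resulting payment. Then $\alpha\mathbb E\tau\le\mathbb Et-\mathbb Et'$. Any two distributions in the support give each test set probabilities within a factor $\Gamma=((1+\gamma)/(1-\gamma))^m$.

If there are no fines, then $\mathbb Et'\ge\mathbb Et/\Gamma$. So $\alpha\mathbb E\tau\le2m\gamma R$.

Suppose instead that $m=1$. An agent who knows that $D$ is a point mass at a labelled shattered point $z$ can obtain $t_r(z)$ for free. His excess error is nonnegative, so $t_r(z)\le R$ for every report. Applying the likelihood ratio bound to $R-t_r\ge0$ gives $R-\mathbb Et'\le\Gamma(R-\mathbb Et)$. So $\alpha\mathbb E\tau\le(\Gamma-1)R\le4\gamma R$.

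In both cases (1) gives $\alpha d\le2048\,mR^4$. ∎

### A.2 Proof of Proposition 3

We use three standard facts about a class of VC dimension at most $v$.

- *Sauer's lemma.* It induces at most $(eN/v)^v$ labellings of $N\ge v$ points.
- *Haussler (1995).* A $\delta$-separated subset in normalized Hamming distance has at most $e(v+1)(2e/\delta)^v$ elements.
- *Li, Long and Srinivasan (2001).* Let $a\in(0,1)$, $\nu\in(0,1]$ and $x>0$ satisfy $na^2\nu\ge C(v\log(2/\nu)+x)$. With probability at least $1-e^{-x}$ over $S\sim D^n$, every set $A$ in the class satisfies $|D(A)-S(A)|\le a(D(A)+S(A)+\nu)$.

**Construction.** Let $m=4d$ and $J=\lceil\log_2(n/d)\rceil$. Fix any $S\in\mathcal Z^n$, and measure the distance between classifiers by their fraction of disagreements on $S$. Choose the following subsets of $\mathcal H$:

- $\mathcal H_0$ is a singleton.
- $\mathcal H_j$ is a maximal $2^{-j}$-separated set, for $0<j<J$.
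- $\mathcal H_J$ has one representative of each labelling of the points of $S$.

The first two facts give $|\mathcal H_j|\le(C2^j)^d$ for all $j$. Let $h_S$ minimize the empirical error over $\mathcal H_J$.

Write $\ell_g(x,y)=\mathbf 1\{g(x)\ne y\}$. For $j\ge1$, each $g\in\mathcal H_j$ has a parent $g^-\in\mathcal H_{j-1}$ within distance $2^{1-j}$. Put $\phi_{j,g}=\ell_g-\ell_{g^-}$.

Let $\mathrm{sep}_S(Z)=1$ if two members of $\mathcal H$ agree on every point of $S$ and disagree on every point of $Z$, and let it be zero otherwise. For a large absolute constant $B$, set
$$s_0=7\sqrt{d/n},\qquad s_j=Bj\,2^{-j/4}\sqrt{d/n}\quad(1\le j\le J).$$
The charge is
$$f_S(Z)=s_0+\frac{\mathrm{sep}_S(Z)}{s_0^{m-1}}+2\sum_{j=1}^J\Bigg(s_j+\frac1{s_j^{m-1}}\sum_{g\in\mathcal H_j}\prod_{k=1}^m\big(\phi_{j,g}(Z_k)-S\phi_{j,g}\big)\Bigg).$$
Every $s_j$ is at least $c(d/n)^{3/4}$, and $n/d\ge4$. Hence $|f_S|\le(n/d)^{Cd}$.

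**Soundness.** Since $m$ is even, $|u|\le s+u^m/s^{m-1}$ for all real $u$ and $s>0$. Fix any $D$ and any $g\in\mathcal H$, and let $\hat g\in\mathcal H_J$ agree with $g$ on $S$.

If every test point lies in $\{g\ne\hat g\}$, then $\mathrm{sep}_S(Z)=1$. So $D(g\ne\hat g)^m\le\mathbb E_Z\,\mathrm{sep}_S(Z)$, and
$$L_D(\hat g)-L_D(g)\le s_0+s_0^{1-m}\,\mathbb E_Z\,\mathrm{sep}_S(Z).\tag{2}$$

Let $Y_j=\max_{g'\in\mathcal H_j}|(D-S)\phi_{j,g'}|$. Following parents from $h_S$ and from $\hat g$ down to $\mathcal H_0$ gives
$$L_D(h_S)-L_D(\hat g)\le(D-S)(\ell_{h_S}-\ell_{\hat g})\le2\sum_{j=1}^JY_j.$$
Therefore
$$L_D(h_S)-L_D(\hat g)\le2\sum_{j=1}^J\Big(s_j+s_j^{1-m}\sum_{g'\in\mathcal H_j}\big((D-S)\phi_{j,g'}\big)^m\Big).\tag{3}$$
The test points are independent, so the right sides of (2) and (3) sum to $\mathbb E_Zf_S(Z)$. Taking the supremum over $g$ proves soundness.

**Completeness.** Let $S\sim D^n$. We show that
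$$\mathbb E\,\mathrm{sep}_S(Z)\le s_0^m\qquad\text{and}\qquad\mathbb E\big[|\mathcal H_j|\,Y_j^m\big]\le s_j^m.\tag{4}$$
These bounds give $\mathbb Ef_S\le2s_0+4\sum_{j\ge1}s_j\le C\sqrt{d/n}$.

For the first bound, draw $N=n+m$ points and choose a uniformly random set of $m$ indices as the test set. Separation requires this set to be exactly the disagreement set of some pair of classifiers. There are at most $(eN/d)^{2d}$ such sets. Hence
$$\mathbb E\,\mathrm{sep}_S(Z)\le\frac{(eN/d)^{2d}}{\binom Nm}\le\Big(\frac{eN}d\Big)^{2d}\Big(\frac{4d}N\Big)^{4d}=\Big(4\sqrt{ed/N}\Big)^m\le s_0^m.$$

For the second bound, consider the sets $\{z:\ell_g(z)>\ell_{g'}(z)\}$ for $g,g'\in\mathcal H$. This class does not depend on $S$, and it has VC dimension $O(d)$ by Sauer's lemma. Each $\phi_{j,g}$ is a difference of the indicators of two such sets, both of empirical mass at most $2^{1-j}$.

Fix $j\ge1$ and $x>0$. For a large constant $C_1$, put
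$$u=C_1(dj+x)/n,\qquad\nu=2^{-j}+u,\qquad a=\tfrac12\sqrt{u/\nu}\le\tfrac12.$$
If $\nu\le1$, the third fact applies. With probability at least $1-e^{-x}$, every set with $S(A)\le2^{1-j}$ then satisfies
$$|D(A)-S(A)|\le2a\big(2S(A)+\nu\big)\le10a\nu=5\sqrt{u\nu}.$$
If $\nu>1$, then $u>1/2$ and the final bound is trivial.

Since $d/n\le2^{1-j}$, we have $\nu\le C2^{-j}(j+x/d)$. So with probability at least $1-e^{-x}$,
$$Y_j\le C(j+x/d)\,2^{-j/2}\sqrt{d/n}.$$
A standard exponential variable has $L^m$ norm at most $m=4d$. Hence $\|Y_j\|_m\le Cj\,2^{-j/2}\sqrt{d/n}$. Finally, $|\mathcal H_j|^{1/m}\le(C2^j)^{1/4}$ for every $S$. This proves (4) when $B$ is large enough. ∎

### A.3 Proof of Theorem 2

We prove the bound on regret per task for any number $T\ge1$ of tasks.

**The class.** Let $k=2m$. Let $b$ be a positive integer, $q$ an odd prime, and $K$ a positive even integer. Write $\mathbb F=\mathbb F_{q^b}$. The $M=q^b-1$ nonzero elements of $\mathbb F$ are called *slots*. The domain consists of pairs $(i,u)$, where $i$ is a slot and $u\in\mathbb F^K$.

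A *key* is a polynomial over $\mathbb F$ of degree at most $k$ with zero constant term. A uniform key takes independent uniform values at any $k$ distinct slots.

A key $p$ defines a *signal* $\sigma$ through the trace map $\mathrm{Tr}:\mathbb F\to\mathbb F_q$. We set $\sigma(i)=\pm1$ when $\mathrm{Tr}\,p(i)=\pm1$, and $\sigma(i)=0$ otherwise. A random signal is one defined by a uniform key. Its values are $k$-wise independent, and each sign has probability $1/q$.

For a list of keys $\mathbf p=(p_1,\dots,p_j)$ with $0\le j\le K$, let $A^+_{\mathbf p}$ be the set of points $(i,u)$ for which $(u_l-p_l(i))_{l\le j}$ is a standard basis vector. Define $A^-_{\mathbf p}$ in the same way using negatives of basis vectors. The class consists of the classifiers
$$h_{\mathbf p,\sigma}(i,u)=\begin{cases}+1&\text{if }(i,u)\in A^+_{\mathbf p},\\-1&\text{if }(i,u)\in A^-_{\mathbf p},\\2\cdot\mathbf 1\{\sigma(i)=1\}-1&\text{otherwise.}\end{cases}$$

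**Lemma 1.** *This class has VC dimension at most $C_0kb$, where $C_0\ge1$ is an absolute constant.*

*Proof.* The sets $\{\sigma=1\}$ are zero sets of functions in an $\mathbb F_q$-vector space of dimension at most $kb+1$. So their VC dimension is at most $kb+1$. We show that the sets $A^+_{\mathbf p}$ have VC dimension at most $14(3k+3)$. The same holds for $A^-_{\mathbf p}$ by symmetry, and multiplying the three growth functions proves the lemma.

First suppose that $s$ points in one slot are shattered. Consider a set $A^+_{\mathbf p}$ containing one of them, $u$, with corresponding basis vector $e_l$. It contains another point $u'$ exactly when $(u'-u)_{\le j}+e_l$ is a basis vector.

For each $u'\ne u$, list the first three coordinates at which it differs from $u$, or all of them if there are fewer. Membership of every $u'$ is determined by which listed coordinates are at most $j$, and by which one, if any, equals $l$. Each of these choices has at most $3s$ possibilities. Allowing for the choice of $u$ gives $2^s\le1+9s^3$, so $s\le14$.

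Next suppose that $3k+4$ points in distinct slots are shattered. Take eight sets that contain the first $3k+1$ points and realize all patterns on the last three. Suppose that two of their key lists have $p_l\ne p'_l$ at a common index. The nonconstant polynomial $p_l-p'_l$ then takes values in $\{0,\pm1\}$ at $3k+1$ slots, which is impossible.

So the eight lists are prefixes of a single list. Each point belongs to $A^+_{\mathbf p}$ for an interval of prefix lengths. Three intervals give at most seven patterns, a contradiction. ∎

Set $b=\lfloor d/(C_0k)\rfloor$. The assumption $d\ge Cm$ makes $b$ larger than any prescribed absolute constant, and $kb\ge d/(2C_0)$.

To obtain one class for all $\alpha$, take the disjoint union of these domains over all $q$ and $K$. Extend each classifier by $-1$ outside its own domain. A shattered set lies in a single domain, so the union has VC dimension at most $d$.

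Given $\alpha$, we work in the domain with
$$K=2\lceil(\alpha d)^{-1/4}\rceil,\qquad3\alpha^{-4/b}\le q\le6\alpha^{-4/b}.$$
Such a prime exists by Bertrand's postulate. For $b\ge8$ we have $q^b\ge q^4\,3^{b/2}\alpha^{-2}$. We may therefore assume
$$M\ge\Lambda q^4/\alpha^2\tag{5}$$
for an absolute constant $\Lambda$ as large as we wish. Since $k\le d\le1/\alpha$, this implies $M\ge(4q^2k)^2$. We also assume $kb\ge130$.

**The priors.** Each task distribution is uniform on $M$ labelled points $((i,u_i),y_i)$, one per slot. We call $(u_i,y_i)$ the *content* of slot $i$.

For $0\le j\le K/2$, a *state at stage $j$* consists of keys $p_1,\dots,p_j$, signals $\sigma_1,\dots,\sigma_j$, and a set of *exposed* slots with fixed contents. The state defines a prior as follows. Draw a random signal $\sigma_{j+1}$, and then fill each unexposed slot $i$ independently:

1. Draw $G$ uniformly from $\{1,\dots,K\}$.
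2. Draw $y\in\{\pm1\}$ with mean $\sigma_G(i)$ if $G\le j+1$, and with mean zero otherwise.
3. Set $u_l=p_l(i)+y\,\mathbf 1\{G=l\}$ for $l\le j$. Draw the other coordinates of $u$ uniformly and independently.

We call this the *stage-$j$ law* of the slot. The known keys reveal the label whenever $G\le j$. On the remaining points, the label is biased only by the unknown signal $\sigma_{j+1}$.

A sample reveals the content of a uniformly chosen slot. Conditional on $\sigma_{j+1}$ and the agent's stopped history, the slots that are neither exposed nor sampled remain independent with the stage-$j$ law.

**Lemma 2 (Accuracy requires samples).** *Put $\epsilon_*=1/(2qK)$ and $n_*=K^2kb/400$. Under the prior of a state with $N$ exposed slots, every strategy with $\mathbb E\tau<\infty$ satisfies*
$$\mathbb E\Delta_D(h)\ge\epsilon_*\Big(1-\frac{\mathbb E\tau}{n_*}\Big)_+-\frac{2(N+\mathbb E\tau)}M.$$

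*Proof.* Write $\sigma=\sigma_{j+1}$ and $h^*=h_{(p_1,\dots,p_j),\sigma}$. Given $\sigma$, an unexposed slot has $\mathbb E[y\,h^*(i,u)]=(j+|\sigma(i)|)/K$. Therefore
$$\mathbb E[1-2L_D(h^*)]\ge\frac jK+\frac2{qK}-\frac{2N}M.$$

For the agent's classifier $h$, let $a_i\in[-1,1]$ be the average of $h(i,u)$ over all $u$ with $u_l=p_l(i)$ for $l\le j$. Given $\sigma$ and the history, a slot that is neither exposed nor sampled has $\mathbb E[y\,h(i,u)]\le(j+a_i\sigma(i))/K$. With $V=\frac1M\sum_ia_i\sigma(i)$, this gives
$$\mathbb E[1-2L_D(h)]\le\frac{j+\mathbb EV}K+\frac{2(N+\mathbb E\tau)}M.$$
Subtracting, we obtain
$$\mathbb E\Delta_D(h)\ge\frac{2/q-\mathbb EV}{2K}-\frac{2(N+\mathbb E\tau)}M.$$

Let $W=\frac1M\sum_i|\sigma(i)|$. Then $V\le W$ and $\mathbb EW=2/q$, so the first term is nonnegative. It is at least $\epsilon_*$ if $\mathbb EV\le1/q$. It remains to show that $\mathbb EV>1/q$ implies $\mathbb E\tau\ge n_*$.

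Let $P$ be the joint law of $\sigma$ and the history, and let $E=\{V\ge1/(2q)\}$. Pairwise independence gives $\mathbb EW^2\le4/q^2+2/(qM)\le6/q^2$. By Cauchy–Schwarz,
$$\frac1q<\mathbb EV\le\frac1{2q}+\frac{\sqrt{6P(E)}}q,$$
so $P(E)\ge1/24$.

Define $P_0$ by drawing $\sigma$ as before but filling the slots as though $\sigma_{j+1}$ were zero. Set $a=0$ if the agent never stops. Under $P_0$, the vector $a$ is independent of $\sigma$. The values of $\sigma$ are symmetric and $k$-wise independent, so Khintchine's inequality gives $\mathbb E_{P_0}V^k\le(k/M)^{k/2}$. Hence
$$P_0(E)\le(4q^2k/M)^{k/2}\le M^{-k/4}\le e^{-kb/4}.$$
By data processing,
$$\mathrm{KL}(P\|P_0)\ge P(E)\cdot\frac{kb}4-\log2\ge\frac{kb}{96}-\log2\ge\frac{kb}{200}.$$

Given $\sigma$, the two laws of a new slot differ only on the event $G>j$, which has probability $(K-j)/K$. On that event the label has mean $\sigma(i)/(K-j)$ under $P$ and mean zero under $P_0$. Each sample therefore contributes at most $1/(K(K-j))\le2/K^2$ to the divergence. The chain rule gives $\mathbb E\tau\ge n_*$. ∎

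For $T$ tasks, we assign a state to each task and use the product prior. Lemma 2 applies to each task separately, since samples from the other tasks are independent randomness.

Given states at stage $j<K/2$ and a strategy, define random *successor states* as follows. Run the strategy. In each task, append the realized signal $\sigma_{j+1}$ and a fresh uniform key $p_{j+1}$. Add the sampled slots, with their contents, to the exposed set.

**Lemma 3 (Successors can imitate for free).** *The agent's optimal utility at the successor states, averaged over those states, is at least the expected payment of the original strategy.*

*Proof.* Condition on the original history, its report $r$, and the signal $\sigma_{j+1}$ in every task. We claim that the test points have the same law under the original tasks as under tasks drawn from the successor priors, after averaging over the fresh keys.

In each task, the test points visit at most $m\le k$ slots. Exposed and sampled slots have the same contents in both experiments. In the original task, the other visited slots are independent with the stage-$j$ law.

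In the successor task, the values of $p_{j+1}$ and $\sigma_{j+2}$ at these slots are all independent. Averaging over $p_{j+1}(i)$ makes $u_{j+1}$ uniform and independent of the rest of the content. Averaging over $\sigma_{j+2}(i)$ makes the label unbiased when $G=j+2$. The result is again the stage-$j$ law, independently across these slots and across tasks. This proves the claim.

The successor's optimal utility is at least what he earns by sending any fixed report without sampling. Apply this to $r$ and take expectations. ∎

**Completing the proof.** Suppose that a contract has regret $R\le1$ per task. Start at stage $0$ with no exposed slots. Generate the states at stages $1,\dots,K/2$ by repeatedly running a best response and passing to the successors.

At stage $j$, let $e_j$, $t_j$ and $n_j$ be the expected excess error, payment and number of samples per task. These expectations include the randomness of the states. The regret guarantee, the null report and Lemma 3 give, respectively,
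$$e_j+t_j\le R,\qquad t_j\ge\alpha n_j,\qquad t_{j+1}-\alpha n_{j+1}\ge t_j.\tag{6}$$

Since $e_j\ge-1$, we have $n_j\le2/\alpha$. So at every stage, the expected number of exposed slots plus samples is at most $2K/\alpha$ per task. Lemma 2 and Jensen's inequality give
$$e_j\ge\epsilon_*(1-n_j/n_*)_+-\xi,\qquad\xi=\frac{4K}{\alpha M}.$$
By (5) and $K\le4\alpha^{-1/4}$, we have $\xi\le128\epsilon_*/\Lambda$.

If $n_j<n_*/2$ at some stage, then $R\ge e_j\ge\epsilon_*/2-\xi$. Otherwise, summing the inequalities in (6) gives
$$R\ge t_{K/2}-\xi\ge\frac{\alpha Kn_*}4-\xi\ge\frac{\alpha dK^3}{3200\,C_0}-\xi.$$
Since $\alpha dK^4\ge16$, both cases give $R\ge c_1\epsilon_*-\xi$, where $c_1>0$ depends only on $C_0$. Choose $\Lambda\ge256/c_1$. Then
$$R\ge\frac{c_1}{4qK}\ge c\,(\alpha d)^{1/4}\alpha^{4/b}.$$
Finally, $4/b\le16C_0m/d$, which proves the theorem. ∎
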